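# The Sample Complexity of Off-line PageRank at a Fixed Teleportation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-line PageRank, introduced together with GenDICE, asks for the stationary probability $\mu(v)$ of a page given logged transitions whose sources follow an unknown distribution $p$. We determine its minimax sample complexity for independent transitions, a fixed teleportation probability, and a known ratio bound $\mu/p\le C$ with $C\ge4$. On unweighted graphs with $n$ pages,
$$\Theta\left(\frac{Cn\log^2(1/\epsilon)}{\log(n\delta/\epsilon)}+\frac{C}{\epsilon^2\delta}\right)$$
transitions are necessary and sufficient for error $\epsilon\max\{\mu(v),\delta\}$, provided that $\epsilon$ is below a constant, $1/n\le\delta\le1$ and $\epsilon^2\delta n^2\ge1$. For fixed $C$ and $\epsilon$, the rank of an important page can therefore be estimated while almost all pages are absent from the data. The same method shows that tabular behavior-agnostic off-policy evaluation has sample complexity $\Theta(Cn/(\epsilon\log n))$ for small additive error $\epsilon\ge n^{-1/2}$, when the discount is fixed and the reward and initial distribution are known.

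## 1 Introduction

The stationary distribution of a Markov chain depends on every row of its transition matrix. In many applications, however, only one stationary quantity is wanted, such as the rank of one web page or the value of one policy. One may then hope to observe only a small part of the chain.

Zhang et al. (2020) posed this problem in an off-line form. The data are a fixed sample of transitions, and the distribution of their source states is unknown. Their estimator, GenDICE, learns the ratio between the stationary and sampling distributions. They analyze it when this ratio is bounded, and attribute its efficiency on PageRank to learning $n$ numbers instead of a transition matrix. Their guarantee concerns a surrogate objective and has no accompanying lower bound. It leaves open how many transitions the task needs, and whether learning even $n$ numbers is wasteful.

We answer these questions under the same ratio bound $C$, for independent transitions and a fixed teleportation probability.

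- We prove a lower bound for all estimators on unweighted graphs. In the parameter range of Theorem 1, it is tight simultaneously in the number of pages, the ratio bound, the accuracy and the rank threshold. At small constant relative error and threshold $\delta$, the answer is $\Theta(Cn/\log(2n\delta))$.
- We construct a polynomial-time estimator that attains the bound on every graph, including weighted graphs with cycles. It does not need to know which transitions were teleports. It is also optimal for discounted policy evaluation under the conditions of Theorem 2.
- We give a graph on which GenDICE, solved exactly with unrestricted tabular functions, assigns rank zero to a page of constant rank even with order $Cn\log n$ transitions. At constant additive error, this is a factor $\log^2n$ above the optimum.

Logarithmic savings of this type are known for support-size estimation and one-step decision problems, where the target is a sum of separate contributions from individual symbols. A stationary value instead sums products along overlapping paths of unbounded length. Our main technical finding is that these paths cost only a constant factor.

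## 2 Background

Let $V$ be a set of $n$ states, which we call pages. Fix $\eta\in(0,1)$ and write $\gamma=1-\eta$. An unknown stochastic matrix $W$ and a known distribution $\mu_0$ define a chain and its stationary distribution:
$$P(x,y)=\gamma W(x,y)+\eta\mu_0(y),\qquad \mu=\eta\mu_0+\gamma\mu W=\eta\sum_{t\ge0}\mu_0(\gamma W)^t .$$
The data are independent pairs $(x,y)$ with $x\sim p$ and $y\sim P(x,\cdot)$, where $p$ is unknown. The target is $\rho=\sum_x\mu(x)r(x)$ for a known function $r:V\to[0,1]$. We use Assumption 2 of Zhang et al. (2020), with the bound given to the estimator.

**Assumption 1 (Bounded ratio).** For all $x$, we have $\mu(x)\le Cp(x)$.

Throughout, $K$ and $c$ denote positive constants that depend only on $\eta$ and may change between occurrences. Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ may also depend on $\eta$.

**Off-line PageRank (OPR).** Here $\mu_0$ is uniform and $r$ is the indicator of a given page $v$, so $\rho=\mu(v)$. The row $W(x,\cdot)$ is uniform on the out-links of $x$ in an unknown directed graph. Every page has an out-link, and self-links are allowed. Let $N_{\rm OPR}(n,C,\epsilon,\delta)$ be the least sample size at which some estimator satisfies
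$$\Pr\big(|\hat\rho-\rho|\le\epsilon\max\{\rho,\delta\}\big)\ge2/3$$
on all such instances obeying Assumption 1. The choice $\delta=1$ asks for additive error. Since $\mu(v)\ge\eta/n$, the choice $\delta=1/n$ asks for relative error at every page, up to a constant.

**Behavior-agnostic off-policy evaluation (OPE).** Here $V$ is the set of state-action pairs, $W$ is the transition matrix under the target policy, $\gamma$ is the discount factor, and $\rho$ is the normalized policy value. A logged transition and an action drawn from the target policy give a sample from $W$. Replacing its destination by a draw from $\mu_0$ with probability $\eta$ gives a sample from $P$. Let $N_{\rm OPE}(n,C,\epsilon)$ be the least sample size that allows additive error $\epsilon$ with probability $2/3$ for all $\mu_0,r,W,p$ obeying Assumption 1.

## 3 The Budgeted Path Estimator

We describe the estimator for a Poisson number of samples with mean $2N$. A fixed sample of size $4N$ simulates this except with probability at most $1/(2N)$. Color each sample by a fair coin, and let $A_x,B_x$ count the samples of the two colors with source $x$. These counts are independent Poisson variables with mean $\lambda_x=Np(x)$. Put $N_x=A_x+B_x$.

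### 3.1 Estimating Stationary Values from Paths

For a path $\omega=(x_0,\dots,x_t)$ with $t\ge0$, define its weight and its number of departures from $x$:
$$w(\omega)=\eta\mu_0(x_0)\,r(x_t)\prod_{i<t}\gamma W(x_i,x_{i+1}),\qquad m_x(\omega)=\#\{i<t:x_i=x\}.$$
Then $\rho=\sum_\omega w(\omega)$. Estimating this sum term by term meets two obstacles.

**i) Revisits and teleports.** Reusing a sample at a revisited page introduces bias. In addition, the samples come from $P$, whereas the weights involve $W$.

**ii) Missing transitions.** Most paths leave a page at which there are no samples. We cannot divide by the probability of observing a path, because $p$ is unknown.

### 3.2 Handling Revisits and Teleports

For a sample $e$ with source $x$ and destination $Z_e$, set
$$\xi_e(y)=\mathbf 1\{Z_e=y\}-\eta\mu_0(y),\qquad\text{so that}\qquad \mathbb E\,\xi_e(y)=\gamma W(x,y).$$
Let $\sigma$ order the samples at each page uniformly at random. If $m_x\le N_x$ for all $x$, match the $j$th departure of $\omega$ from $x$ to the $j$th sample at $x$. Write $e_i$ for the sample matched to step $i$. These samples are distinct, so $\prod_{i<t}\xi_{e_i}(x_{i+1})$ is unbiased for $\prod_{i<t}\gamma W(x_i,x_{i+1})$, given the counts.

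### 3.3 Correcting for Missing Transitions

We first build a sequence of signed corrections for one page. It depends on a parameter $a\ge0$, which is a lower bound on the Poisson means. We use two settings:

- **Setting U:** $\mu_0$ is uniform and $a=\eta N/(Cn)$.
- **Setting G:** $\mu_0$ is arbitrary and $a=0$.

In both, Assumption 1 gives $\lambda_x\ge a$. Define $\operatorname{cost}(m,s)=2^s(m+a2^s)$.

**Lemma 1.** *There is an absolute constant $K_0$ with the following property. For all $a\ge0$ and integers $m\ge1$, $s\ge0$, there are functions $g_{m,s}$ on the nonnegative integers, with Poisson means $\phi_{m,s}(\lambda)=\mathbb E\,g_{m,s}(\mathrm{Poi}(\lambda))$, such that:*

*(i) $g_{m,s}(k)=0$ for $k<m$, and $|g_{m,s}|\le\exp(K_0\operatorname{cost}(m,s))$.*

*(ii) If $\lambda>0$ and $\lambda\ge a$, then $(\phi_{m,s}(\lambda))_{s\ge0}$ is the probability mass function of a random variable $S$. Whenever $2^s\lambda\ge m$,*
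$$\Pr(S>s)\le\tfrac14e^{-a2^s}\Pr(S\ge s).$$

The proof is in Appendix A. Higher levels $s$ correct for rarer pages, at the price of larger coefficients.

### 3.4 Sharing One Budget along a Path

Applying a high-level correction at every page would multiply many large coefficients. We instead give the whole path a budget $L\ge0$. Call $x$ *scarce* for $\omega$ if $A_x<qm_x(\omega)$, where $q=32/\eta$. Let $\mathcal S(\omega)$ be the set of scarce pages, and define
$$\Psi(\omega)=\sum_{(s_x)_{x\in\mathcal S(\omega)}}\mathbf 1\Big\{\sum_{x\in\mathcal S(\omega)}\operatorname{cost}(m_x,s_x)\le L\Big\}\prod_{x\in\mathcal S(\omega)}g_{m_x,s_x}(B_x).$$
If no page is scarce, then $\Psi(\omega)=1$. By Lemma 1(i), $\Psi(\omega)$ vanishes unless $m_x\le N_x$ for all $x$. The estimator is the finite sum
$$\hat\rho=\mathbb E_\sigma\sum_{\omega:\,\Psi(\omega)\ne0}\eta\mu_0(x_0)\,r(x_t)\,\Psi(\omega)\prod_{i<t}\xi_{e_i}(x_{i+1}).\tag{1}$$
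Appendix B gives a polynomial-time implementation.

## 4 Theoretical Analysis

There is a constant $\epsilon_0>0$, depending only on $\eta$, for which the next two theorems hold. Their upper bounds are proved in Appendix C and their lower bounds in Appendix D.

**Theorem 1 (Off-line PageRank).** *Let $C\ge4$, $0<\epsilon\le\epsilon_0$, $1/n\le\delta\le1$ and $\epsilon^2\delta n^2\ge1$. Then*
$$N_{\rm OPR}(n,C,\epsilon,\delta)\asymp\frac{Cn\log^2(1/\epsilon)}{\log(n\delta/\epsilon)}+\frac{C}{\epsilon^2\delta}.$$
*For uniform $\mu_0$, the upper bound holds for every stochastic matrix $W$ and every $r:V\to[0,1]$, without the condition $\epsilon^2\delta n^2\ge1$.*

Some condition of this last kind is needed for the lower bound, since $O(Cn^2\log n)$ transitions identify an unweighted graph. For fixed $C$ and $\epsilon$, Theorem 1 says that $o(n)$ transitions suffice exactly when $n\delta\to\infty$, that is, when the threshold is far above the average rank.

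**Theorem 2 (Off-policy evaluation).** *Let $C\ge4$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. Then*
$$N_{\rm OPE}(n,C,\epsilon)\asymp\frac{Cn}{\epsilon\log n}.$$

Both lower bounds remain valid if the data are drawn directly from $W$. Comparing the theorems at $\delta=1$ shows that uniform teleportation replaces $1/\epsilon$ by $\log^2(1/\epsilon)$ in the term that grows with $n$. The upper bounds follow from one bias–variance tradeoff.

**Theorem 3 (Error of the estimator).** *Under Assumption 1, the estimator (1) satisfies*
$$|\mathbb E\hat\rho-\rho|\le\begin{cases}K\rho\exp\big(-c(a+\sqrt{aL})\big)&\text{in Setting U},\\ KCn/(NL)&\text{in Setting G, for }L>0.\end{cases}$$
*In both settings, $\operatorname{Var}\hat\rho\le Ke^{KL}C\rho/N$.*

The variance and the first bias bound are proportional to $\rho$. They contain no factor for the length of the paths that contribute to $\rho$, although that length can be of order $\log(1/\rho)$. This is what makes Theorem 1 tight down to $\delta=1/n$.

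For comparison, consider the empirical, undiscounted $\chi^2$ objective of GenDICE for the chain $P$, with penalty weight $\lambda_{\rm pen}>0$:
$$\min_{\tau\ge0}\ \sup_{f,u}\ \hat{\mathbb E}\Big[\tau(x)\big(f(y)-f(x)-\tfrac14f(x)^2\big)\Big]+\lambda_{\rm pen}\Big(u\hat{\mathbb E}[\tau(x)]-u-\tfrac12u^2\Big).\tag{2}$$
Its rank estimate is $\hat p(v)\hat\tau(v)$, where $\hat p$ is the empirical source distribution.

**Proposition 4.** *Let $\tau$ and $f$ in (2) be otherwise unrestricted functions on $V$. For $C\ge4$, there are OPR instances obeying Assumption 1, with $\mu(v)\ge1-\eta$, for which the following holds. If the sample size lies between $n^{2/3}$ and $\frac14Cn\log n$, then with probability tending to one as $n\to\infty$, every minimizer has $\hat\tau(v)=0$.*

The proof is in Appendix E. The proposition does not contradict the objective-value guarantee of Zhang et al. (2020), which bounds the dual functions. The lower bound of Theorem 1 applies to that version as well, and to every choice of divergence or architecture.

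## 5 Related Work

**Off-policy policy evaluation.** DualDICE (Nachum et al., 2019), GenDICE (Zhang et al., 2020) and the variational power method (Wen et al., 2020) learn a correction ratio. Van der Laan and Kallus (2026) obtain guarantees from a realizable ratio class without a critic. Statistical bounds for such methods depend on the complexity of the ratio class, whose dimension is $n$ for an arbitrary graph. Tabular analyses (Xie et al., 2019; Yin and Wang, 2020) require enough data to sample the relevant states. We know of no earlier guarantee of arbitrarily small constant error from $o(n)$ transitions for general chains with unknown $p$ and no ratio model.

**Estimating the unseen.** Valiant and Valiant (2011) established the $n/\log n$ phenomenon for symmetric properties. Wu and Yang (2019) found the rate $n\log^2(1/\epsilon)/\log n$ for support size. The closest work to ours is that of Ma et al. (2022), who connect bandit evaluation to support estimation and give a Chebyshev estimator when a lower bound on the behavior probabilities is known. Zeng et al. (2024) prove a related lower bound for treatment effects with discrete covariates. All of these are one-step problems. Our bound for the first term of Theorem 1 adapts their method of two priors to graphs. The complex-analytic construction of the priors is in the spirit of Polyanskiy and Wu (2019).

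**Sources of the estimator.** Bessel functions and Laguerre polynomials appear in the analysis of smoothed Good–Toulmin estimators by Orlitsky et al. (2016). Our doubling levels follow the search schedule of Boyer et al. (1998). Truncating a product of expansions by total cost follows the robust polynomials of Sherstov (2013). Fonteneau et al. (2010) assemble trajectories from logged transitions without reuse.

**PageRank.** The path expansion underlies Monte Carlo algorithms for PageRank (Avrachenkov et al., 2007). Local algorithms estimate single ranks through adaptive graph queries (Bressan et al., 2018; Wang et al., 2024; Bertram et al., 2026). An off-line estimator cannot choose which pages to inspect, so those algorithms do not apply.

## 6 Conclusion

At a fixed teleportation rate and in the stated parameter ranges, we have determined the sample complexity of off-line PageRank and of tabular behavior-agnostic evaluation under a bounded ratio. At constant additive accuracy, one can save a logarithmic factor over $Cn$ transitions, and no more. The constants are not optimized, and we make no claim about practical performance. The optimal dependence on $\eta$ as $\eta\to0$ remains open.

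# Appendix

## A Properties of the Weights

### A.1 Proof of Lemma 1

We use the Bessel function and the Laguerre polynomials
$$J_0(z)=\sum_{j\ge0}\frac{(-z^2/4)^j}{j!^2},\qquad \mathrm{Lag}_k(z)=\sum_{j=0}^k\binom kj\frac{(-z)^j}{j!}.$$
For $z>0$ they satisfy $J_0(z)^2\le\min\{1,2/(\pi z)\}$ and $|\mathrm{Lag}_k(z)|\le e^{z/2}$ (Szegő, 1975, Theorem 7.31.2 and (7.21.3)). Since $\mathbb E\binom{\mathrm{Poi}(\lambda)}{j}=\lambda^j/j!$, the Poisson mean of $k\mapsto\mathrm{Lag}_k(z)$ is $J_0(2\sqrt{z\lambda})$.

The uniform law on a circle of radius $\vartheta$ in $\mathbb R^2$ has characteristic function $J_0(\vartheta|\cdot|)$. A sum of independent such vectors is rotation invariant. Writing $R\le\sum_i\vartheta_i$ for its length, we obtain
$$\prod_iJ_0(2\vartheta_i\sqrt\lambda)=\mathbb E\,J_0(2R\sqrt\lambda).\tag{3}$$
Thus the product in (3) is the Poisson mean of $k\mapsto\mathbb E\,\mathrm{Lag}_k(R^2)$, which is bounded by $\exp(\frac12(\sum_i\vartheta_i)^2)$.

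Now define
$$M_s=m+\lceil a2^s\rceil,\qquad \vartheta_s=11\sqrt{2^s/M_s},\qquad b_s(\lambda)=J_0(2\vartheta_s\sqrt\lambda)^2,$$
$$F_s=\sum_{j<m}\binom{2M_s}{j}(1-b_s)^jb_s^{2M_s-j},\qquad \phi_{m,s}=F_0\cdots F_{s-1}(1-F_s).$$
Note that $M_s\le2(m+a2^s)$, so $2^sM_s\le2\operatorname{cost}(m,s)$.

*Part (i).* Both $F_i$ and $1-F_i$ are polynomials in $b_i$ of degree at most $2M_i$, with absolute coefficient sum at most $3^{2M_i}$. Also $\sum_{i\le s}M_i\le2^sM_s$. Hence $\phi_{m,s}$ is a linear combination of products of the form (3), with absolute coefficient sum at most $9^{2^sM_s}$. In each product, the radii sum to at most
$$\sum_{i\le s}4M_i\vartheta_i=44\sum_{i\le s}\sqrt{2^iM_i}\le176\sqrt{2^sM_s}.$$
Therefore $\phi_{m,s}$ is the Poisson mean of a function $g_{m,s}$ with the stated bound.

As $\lambda\to0$, we have $1-b_s=O(\lambda)$ and so $1-F_s=O(\lambda^m)$. Since $e^\lambda\phi_{m,s}(\lambda)=\sum_kg_{m,s}(k)\lambda^k/k!$, it follows that $g_{m,s}(k)=0$ for $k<m$.

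*Part (ii).* Each $F_s$ is a binomial probability, so $\phi_{m,s}\ge0$. Suppose $\lambda\ge a$ and $2^s\lambda\ge m$. Then $M_s\le4\cdot2^s\lambda$, which gives $2\vartheta_s\sqrt\lambda\ge11$ and $b_s\le1/16$. Consequently
$$F_s\le(4b_s)^{M_s}\le4^{-M_s}\le\tfrac14e^{-a2^s}.$$
The sum $\sum_s\phi_{m,s}$ therefore telescopes to one, and $\Pr(S>s)=F_s\Pr(S\ge s)$. ∎

### A.2 The Cost of One Page

**Lemma 2.** *Let $m\ge1$, $\lambda>0$ and $\lambda\ge a$. Let $A\sim\mathrm{Poi}(\lambda)$ be independent of the variable $S$ in Lemma 1, and put $U=\mathbf 1\{A<qm\}2^S$. Then*
$$\mathbb EU\le\frac{4qm}{\lambda},\qquad \mathbb E\exp\Big(\frac{aU}{8q}\Big)\le\exp\Big(\frac{am}{2\lambda}\Big).$$

*Proof.* Let $s_0$ be the least $s\ge0$ with $2^s\lambda\ge m$, and put $u_0=2^{s_0}\le\max\{1,2m/\lambda\}$. For $s\ge s_0$, Lemma 1 gives $\Pr(S>s)\le4^{-(s-s_0+1)}e^{-a2^s}$. Hence
$$\mathbb E2^S\le u_0+\sum_{s\ge s_0}2^s\Pr(S>s)\le2u_0.$$
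Put $z=a/(8q)$. Since $e^{z2^{s+1}}-e^{z2^s}\le z2^se^{a2^s}$, the same summation gives
$$\mathbb Ee^{z2^S}\le e^{zu_0}+zu_0\le e^{2zu_0}.$$

If $\lambda\le2qm$, then $u_0\le2qm/\lambda$ and both claims follow. Otherwise $u_0=1$, and the Poisson lower-tail bound gives $\Pr(A<qm)\le e^{-\lambda/8}$. Then $\mathbb EU\le2e^{-\lambda/8}\le16/\lambda$. Using $2z\le\lambda/16$, we also have
$$\mathbb Ee^{zU}-1\le e^{-\lambda/8}(e^{2z}-1)\le2ze^{-\lambda/16}\le32z/\lambda\le a/(2\lambda).\qquad∎$$

### A.3 The Weight of One Path

We have $\operatorname{cost}(m,s)\ge2^s$ and $\sum_{s\ge0}e^{-2^s}<1$. So at most $e^L$ tuples satisfy the budget constraint in $\Psi$. Also $\operatorname{cost}(m,s)\ge m$. It follows that
$$|\Psi(\omega)|\le H:=e^{(K_0+1)L},\qquad \Psi(\omega)\ne0\ \Longrightarrow\ \sum_{x\in\mathcal S(\omega)}m_x\le L.\tag{4}$$

If $w(\omega)>0$, every page on $\omega$ has $\mu(x)>0$ and hence $\lambda_x>0$. Taking the expectation first over the $B_x$ and then over the $A_x$ yields
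$$\mathbb E\Psi(\omega)=\Pr\Big(\sum_xU_x(m_x+aU_x)\le L\Big).\tag{5}$$
Here the $U_x$ are independent and distributed as in Lemma 2 with parameters $(m_x,\lambda_x)$. We set $U_x=0$ when $m_x=0$.

## B Algorithm Details

In Setting G, read $\delta=1$ below. Restrict (1) to paths of length at most $T$, where $T$ is the least integer with $\gamma^T\le\epsilon\delta/4$. By (5), this adds at most $\epsilon\delta/4$ to the bias. The variance proof is unchanged, since it only loses terms from its upper bounds.

To obtain an unbiased draw of the restricted sum:

1. Draw $t$ uniformly from $\{0,\dots,T\}$ and $x_0$ from $\mu_0$.
2. At each of $t$ steps, consume a uniformly random unused sample at the current page. Return zero if there is none.
3. Follow that sample with probability $1/(1+\eta)$. Otherwise jump to a draw from $\mu_0$ and flip a sign.
4. Return the signed value $(T+1)\eta(1+\eta)^tr(x_t)\Psi(\omega)$.

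We have $(1+\eta)^T\le\gamma^{-T}=O(1/(\epsilon\delta))$, and Appendix C.4 takes $L=O(\log(n/\epsilon))$. Each draw is therefore polynomially bounded. An average of polynomially many draws has Monte Carlo error at most $\epsilon\delta/4$ with probability $0.99$.

The weight $\Psi$ has at most $e^L$ terms. Its factors come from the Taylor coefficients of $\phi_{m,s}$, through $g_{m,s}(k)=\sum_{j\le k}\frac{k!}{(k-j)!}[\lambda^j]\phi_{m,s}$. The total number of arithmetic operations is polynomial in $N$, $n$ and $1/\epsilon$.

## C Proof of the Upper Bounds

### C.1 Error Decomposition

Given all counts, the destinations are independent. By Section 3.2,
$$\bar\rho:=\mathbb E[\hat\rho\mid A,B]=\sum_\omega w(\omega)\Psi(\omega).$$
The bias is thus $\sum_\omega w(\omega)(\mathbb E\Psi(\omega)-1)$, and
$$\operatorname{Var}\hat\rho=\operatorname{Var}\bar\rho+\mathbb E[\hat\rho^2-\bar\rho^2].$$
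All moments are finite, because $|\hat\rho|\le H\sum_{t\le\sum_xN_x}2^t$. Below, sums involving $1/\lambda_x$ run over the support of $\mu$.

We need two facts about paths. Let $Q=\eta\sum_t(\gamma W)^tr$, so that $0\le Q\le1$ and $\sum_x\mu_0(x)Q(x)=\rho$. Split a path with $m_x\ge j\ge1$ at its first $j$ visits to $x$. The initial segments have total weight at most $\mu(x)/\eta$. Each first-return loop has total weight at most $\gamma$, and the final segments have total weight at most $Q(x)$. Hence
$$\sum_{\omega:\,m_x\ge j}w(\omega)\le\eta^{-1}\mu(x)Q(x)\gamma^{j-1}.\tag{6}$$
In particular, $\bar m_x:=\sum_\omega w(\omega)m_x(\omega)\le K\mu(x)Q(x)$.

Jensen's inequality and $\gamma\mu W\le\mu$ show that $\gamma W$ has norm at most $\sqrt\gamma$ on $L^2(\mu)$. So $\|Q\|_{L^2(\mu)}\le2\|r\|_{L^2(\mu)}\le2\sqrt\rho$. Since $\mu(x)/\lambda_x\le C/N$, we conclude that
$$\sum_x\frac{\bar m_x^2}{\lambda_x}\le\frac{KC\rho}{N}.\tag{7}$$

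### C.2 Bias

**Setting G.** By (5), Markov's inequality, Lemma 2 and (6),
$$|\mathbb E\hat\rho-\rho|\le\frac1L\sum_x\frac{4q}{\lambda_x}\sum_\omega w(\omega)m_x^2\le\frac KL\sum_x\frac{\mu(x)}{\lambda_x}\le\frac{KCn}{NL}.$$

**Setting U.** Let $h_x=\eta\mu_0(x)/\mu(x)\in(0,1]$. Assumption 1 gives $a/\lambda_x\le h_x$. One can view $h_x$ as the stopping probability of the reversed walk at $x$. We claim that its sum along a path has an exponential moment:
$$\sum_\omega w(\omega)\exp\Big(\frac12\sum_xm_xh_x\Big)\le2\rho.\tag{8}$$
To prove this, set $f_0=0$ and
$$f_{j+1}(y)=\eta\mu_0(y)+\sum_xf_j(x)e^{h_x/2}\gamma W(x,y).$$
The left side of (8) is $\lim_j\sum_yf_j(y)r(y)$. If $f_j\le2\mu e^{-h/2}$, then stationarity gives
$$f_{j+1}(y)\le\eta\mu_0(y)+2\big(\mu(y)-\eta\mu_0(y)\big)=2\mu(y)(1-h_y/2)\le2\mu(y)e^{-h_y/2}.$$
Induction proves (8).

If $\rho=0$, the bias is zero. Otherwise draw $\omega$ with probability $w(\omega)/\rho$, and then draw the $U_x$ as in (5). The relative bias equals the probability that $\sum_xU_x(m_x+aU_x)>L$. Write $\Sigma=\sum_xU_x$. Lemma 2 and (8) imply
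$$\Pr(\Sigma\ge u)\le2e^{-au/(8q)}.\tag{9}$$
Exceeding any budget $L\ge0$ requires $\Sigma\ge1$. So the relative bias is at most $2e^{-a/(8q)}$.

For a second bound, put $b=\sqrt{aL/3}$ and suppose $b\ge1$. We have
$$\sum_xU_x(m_x+aU_x)\le b\Sigma+a\Sigma^2+\sum_xU_xm_x\mathbf 1\{m_x>b\}.$$
If $\Sigma\le b/a$, each of the first two terms is at most $L/3$. For the third term, (6) gives
$$\sum_xh_x\Pr(m_x\ge j)\le\rho^{-1}\gamma^{j-1}\sum_x\mu_0(x)Q(x)=\gamma^{j-1}.$$
By Lemma 2, the third term therefore has mean at most $(4q/a)\sum_{j>b}j^2\gamma^{j-1}$. Combining (9) with Markov's inequality bounds the relative bias by
$$2e^{-b/(8q)}+\frac{4q}{b^2}\sum_{j>b}j^2\gamma^{j-1}\le Ke^{-cb}.$$
The bound $Ke^{-cb}$ is trivial for $b<1$. The geometric mean of our two bounds gives the claim in Theorem 3.

### C.3 Statistical Error

**Step 1: Fluctuation of the counts.** Fix paths $\omega,\omega'$ of positive weight, with departure counts $m_x,m'_x$. Let $I$ be the set of pages from which both depart. Define $\tilde\Psi$ as $\Psi(\omega)$, but with every page of $I$ declared not scarce. Then $|\tilde\Psi|\le H$, and $\tilde\Psi$ is independent of $\Psi(\omega')$.

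The weights $\tilde\Psi$ and $\Psi(\omega)$ agree unless some $x\in I$ is scarce for $\omega$. For a given $x$, that event has probability at most $\mathbb EU_x\le4qm_x/\lambda_x$. Hence
$$|\operatorname{Cov}(\Psi(\omega),\Psi(\omega'))|\le16qH^2\sum_x\frac{m_xm'_x}{\lambda_x}.$$
Summing against $w(\omega)w(\omega')$ and using (7) gives $\operatorname{Var}\bar\rho\le KH^2C\rho/N$.

**Step 2: Paths with no common sample.** Condition on the counts, and expand $\hat\rho^2$ using independent orderings $\sigma,\sigma'$. Only pairs with $\Psi(\omega)\Psi(\omega')\ne0$ occur. A sample is *shared* if both paths use it.

If no sample is shared, the expectation over destinations is $w(\omega)w(\omega')\Psi(\omega)\Psi(\omega')$. This is the corresponding term of $\bar\rho^2$. For fixed paths, the probability of sharing is at most $\sum_{x:N_x\ge1}m_xm'_x/N_x$. Therefore
$$\mathbb E[\hat\rho^2\mid A,B]-\bar\rho^2\le H^2\sum_{x:N_x\ge1}\frac{\bar m_x^2}{N_x}+\mathcal O.$$
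Here $\mathcal O$ collects the terms with a shared sample: we take the expectation of each over destinations, then its absolute value, then sum over paths and average over orderings.

Since $N_x\sim\mathrm{Poi}(2\lambda_x)$,
$$\mathbb E\frac{\mathbf 1\{N_x\ge1\}}{N_x}\le\mathbb E\frac2{N_x+1}\le\frac1{\lambda_x}.\tag{10}$$
By (7), the first term has mean at most $KH^2C\rho/N$.

**Step 3: Paths with a common sample.** Let $d$ be the number of steps of $\omega$ from its first shared sample to its end, including that step. Define $d'$ likewise for $\omega'$. The terms of $\mathcal O$ are symmetric in the two paths. At the cost of a factor two, we keep only those with $d'\ge d$.

The expectation over destinations factors over samples. An unshared step contributes $\gamma W$. A shared sample at $x$, with next pages $y$ and $y'$, contributes $\Gamma_x(y,y')=\mathbb E[\xi_e(y)\xi_e(y')]$. Define
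$$\tilde W(x,y)=\gamma W(x,y)+\tfrac\eta2\mu_0(y).$$
We have $\sum_{y'}|\xi_e(y')|\le2$ and $\mathbb E|\xi_e(y)|\le2P(x,y)\le4\tilde W(x,y)$. Thus there are probability vectors $R_{x,y}$ such that
$$|\Gamma_x(y,y')|\le8\tilde W(x,y)R_{x,y}(y').$$

We may now charge $\tilde W$ to every step of $\omega$. To a step of $\omega'$, we charge $\gamma W$ if it is unshared and $8R_{x,y}$ if it is shared. Let $\tilde w$ be the path weight with $\tilde W$ in place of $\gamma W$. The rows of $\tilde W$ sum to $1-\eta/2<1$, and $2\mu=\eta\mu_0+2\mu\tilde W$. Hence
$$\sum_\omega\tilde w(\omega)=2\rho.\tag{11}$$

Fix $\omega=(x_0,\dots,x_t)$ and $\sigma$. Suppose that the first shared sample along $\omega'$ is $e=e_{t-i}$, the $i$th sample from the end of $\omega$. Then $i\le d\le d'$, so $\omega'$ takes at least $i-1$ steps after $e$. We sum over $\omega'$ in three parts, revealing $\sigma'$ sequentially: at each departure, $\omega'$ draws uniformly from the samples at that page that it has not yet used.

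*Before $e$.* For each fixed initial path ending at $x=x_{t-i}$, the probability that its next sample is $e$ is at most $1/N_x$. All earlier steps are unshared. Including the factor $\eta\mu_0(x'_0)$, the total weight of these initial parts is at most $\mu(x)/N_x$.

*At $e$.* The total weight over next pages is $8$.

*After $e$.* Call a step of $\omega'$ *exceptional* if either of the following holds:

- It draws a sample that $\omega$ used at a page scarce for $\omega$.
- It leaves a page $x$ that $\omega'$ has already left at least $N_x/2$ times.

In the second case, $x$ is scarce for $\omega'$. By (4), every pair that occurs has at most $2L$ exceptional steps. We may therefore multiply each exceptional step by $\kappa=\eta/16$, if we multiply the whole sum by $\kappa^{-2L}$.

After this change, consider the total weight of one step from a page $x$, given any history.

- If $\omega'$ has left $x$ at least $N_x/2$ times, the weight is at most $8\kappa$.
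- Otherwise, if $x$ is scarce for $\omega$, it is at most $\gamma+8\kappa$.
- In the remaining case $m_x\le N_x/q$. A shared sample is drawn with probability at most $2/q$, so the weight is at most $\gamma+16/q$.

Each bound is at most $\bar\gamma=1-\eta/2$. Continuations of at least $i-1$ steps thus have total weight at most $\kappa^{-2L}(2/\eta)\bar\gamma^{i-1}$. Bounding the final reward of $\omega'$ by one, we obtain
$$\mathcal O\le KH^2\kappa^{-2L}\sum_\omega\tilde w(\omega)\sum_{i=1}^t\bar\gamma^{i-1}\mu(x_{t-i})\frac{\mathbf 1\{N_{x_{t-i}}\ge1\}}{N_{x_{t-i}}}.$$
By (10), (11) and Assumption 1, $\mathbb E\mathcal O\le KH^2\kappa^{-2L}C\rho/N$. The three steps together complete the proof of Theorem 3. ∎

### C.4 Complete Error Analysis

In this subsection, $K\ge1$ is a fixed constant for which Theorem 3 holds, and $K_1$ is a sufficiently large constant.

**Theorem 1.** Write $\ell=\log(1/\epsilon)\ge1$ and $\Lambda=\log(n\delta/\epsilon)$. Use Setting U with
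$$N=\Big\lceil K_1C\Big(\frac{n\ell^2}{\Lambda}+\frac1{\epsilon^2\delta}\Big)\Big\rceil,\qquad\text{so that}\qquad a\ge\frac{\eta K_1\ell^2}{\Lambda}.$$

If $\Lambda\le6\ell$, take $L=0$. Then $a\ge\eta K_1\ell/6$, and the variance is at most $(K/K_1)\epsilon^2\delta\rho$.

If $\Lambda>6\ell$, take $L=\Lambda/(4K)$. Then $aL\ge\eta K_1\ell^2/(4K)$. Moreover $n\delta\epsilon^2=e^{\Lambda-3\ell}\ge e^{\Lambda/2}$, so
$$\operatorname{Var}\hat\rho\le\frac{Ke^{\Lambda/4}\Lambda\rho}{K_1n}\le\frac K{K_1}\Lambda e^{-\Lambda/4}\epsilon^2\delta\rho.$$

In both cases, the bias is at most $\epsilon\rho/4$ and the standard deviation is at most $\epsilon\max\{\rho,\delta\}/20$.

**Theorem 2.** Use Setting G with $N=\lceil K_1Cn/(\epsilon\log n)\rceil$ and $L=(\log n)/(4K)$. The bias is at most $4K^2\epsilon/K_1\le\epsilon/4$. Since $\epsilon\ge n^{-1/2}$, the variance is at most $(K/K_1)\epsilon^2n^{-1/4}\log n\le\epsilon^2/400$.

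For both theorems, Chebyshev's inequality gives half the allowed error with probability at least $24/25$. This leaves room for the simulation of the Poisson sample and for the approximations in Appendix B. ∎

## D Proof of the Lower Bounds

Here $N$ denotes the fixed sample size. The hypotheses of both theorems imply $n\ge1/\epsilon_0$, so we may take $n$ large.

### D.1 A Link Correlated with Its Sampling Rate

**Lemma 3.** *For every $\beta\ge1$, there is a random pair $(Y,\chi)\in[1,\infty)\times\{-1,1\}$ with $\mathbb EY\le2$ and $\mathbb E\chi\ge e^{-2\beta}/3$, such that for $0<\theta\le\beta/8$,*
$$\sum_{j\ge1}\Big|\mathbb E\Big[\chi\,e^{-\theta Y}\frac{(\theta Y)^j}{j!}\Big]\Big|\le e^{-\beta^2/(8\theta)}.$$

*Proof.* Define
$$\Omega(y)=y(y-1)\,\zeta\sin(\beta\zeta),\qquad \zeta^2=y-2.$$
This is an entire function of $y$. Its zeros are $0$, $1$ and $y_i=2+(i\pi/\beta)^2$ for $i\ge0$, and all are simple. Put $c_y=1/\Omega'(y)$ at each zero. Direct calculation gives
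$$c_0=\frac1{\sqrt2\sinh(\sqrt2\beta)},\quad |c_1|=\frac1{\sinh\beta},\quad c_2=\frac1{2\beta},\quad |c_{y_i}|=\frac2{\beta y_i(y_i-1)}\ \ (i\ge1).$$
Comparison with an integral yields
$$\sum_{y>0}y|c_y|=\frac1{\sinh\beta}+\frac1\beta+\frac2\beta\sum_{i\ge1}\frac1{1+(i\pi/\beta)^2}\le3.$$
For each positive zero $y$, let $(Y,\chi)=(y,-\operatorname{sign}c_y)$ with probability $|c_y|/3$. With the remaining probability, let $Y=1$ and let $\chi$ be a fair sign. Then $\mathbb EY\le2$, and for bounded $f$,
$$\mathbb E[\chi f(Y)]=-\frac13\sum_{y>0}c_yf(y).$$

For $b\ge2$, the parabolic region $\{y:|\operatorname{Im}\zeta|\le b\}$ contains all the zeros. Let $f$ be entire and bounded on this region. The residue theorem expresses $\sum_yc_yf(y)$ as the integral of $f/(2\pi\mathrm i\,\Omega)$ over its boundary. Indeed, we can close the contour along $\operatorname{Re}\zeta=(i+\frac12)\pi/\beta$. There $|\sin\beta\zeta|\ge1$, so these closing integrals vanish as $i\to\infty$.

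On the boundary write $\zeta=x+\mathrm ib$. Then $|y|,|y-1|\ge|\zeta|^2/2$ and $|\sin\beta\zeta|\ge\sinh\beta b$. Hence
$$\frac1{2\pi}\int\frac{|dy|}{|\Omega(y)|}\le\frac1{2\pi\sinh\beta b}\int_{\mathbb R}\frac{8\,dx}{(x^2+b^2)^2}=\frac2{b^3\sinh\beta b}\le e^{-\beta b}.$$
Taking $f=1$ and $b\to\infty$ shows that $\sum_yc_y=0$. Thus $\mathbb E\chi=c_0/3\ge e^{-2\beta}/3$.

Finally, the functions $f_j(y)=e^{-\theta y}(\theta y)^j/j!$ vanish at zero for $j\ge1$. Throughout the region,
$$\sum_j|f_j(y)|\le e^{\theta(|y|-\operatorname{Re}y)}\le e^{2\theta b^2}.$$
The sum in the lemma is therefore at most $e^{2\theta b^2-\beta b}$. Take $b=\beta/(4\theta)$. ∎

### D.2 The Terms That Grow with $n$

Consider graphs with a target $v$, a sink $z$, and $k\le n-2$ leaves. The pages $v$ and $z$ link only to themselves. Each leaf has one link, to $v$ or to $z$. All other pages link only to $z$. Suppose $\mu_0$ gives mass $\alpha$ to each leaf. If $X$ leaves link to $v$, then
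$$\mu(v)=\mu_0(v)+\gamma\alpha X,\qquad \mu(x)=\eta\mu_0(x)\quad(x\ne v,z).$$

**Lemma 4.** *Let $C\ge4$, $\beta\ge1$ and $\Delta=e^{-2\beta}/3$. Suppose $k\Delta^2\ge400$ and $\alpha k\le1/200$. If an estimator has error less than $\gamma\alpha k\Delta/4$ with probability $2/3$ on all these instances obeying Assumption 1, then*
$$N>\frac{C\beta^2}{6400\,\alpha\log k}.$$

*Proof.* Give the leaves independent pairs $(Y_x,\chi_x)$ from Lemma 3. Under hypothesis $+$, leaf $x$ links to $v$ exactly when $\chi_x=1$. Under hypothesis $-$, it does so exactly when $\chi_x=-1$.

Define a measure $\nu$ by $\nu(v)=\nu(z)=1$, by $\nu(x)=4\alpha Y_x/C$ on leaves, and by $\nu(x)=\mu_0(x)$ elsewhere. Let $p$ be its normalization. The expected total mass of the leaves is at most $2\alpha k\le0.01$. With probability at least $0.99$, the total mass of $\nu$ is therefore at most four, and Assumption 1 holds.

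By Chebyshev's inequality, $X$ is within $k\Delta/4$ of its mean except with probability $4/(k\Delta^2)\le0.01$. On this event, $\mu(v)$ is at distance at least $\gamma\alpha k\Delta/4$ from $\mu_0(v)+\gamma\alpha k/2$, on the side given by the hypothesis.

Consider the experiment that reveals an independent $\mathrm{Poi}(100N\nu(x))$ count at each page, together with the link of every leaf whose count is positive. The total count has mean at least $200N$, so it is at least $N$ with probability at least $0.99$. By ordering the sources randomly and generating destinations, we can then simulate $N$ independent transitions with source law $p$, from either $P$ or $W$. The estimator thus gives a test that is correct with probability at least $2/3-0.03$ under each hypothesis. The two laws of the experiment must have total variation distance above $1/4$.

The observations at different pages are independent, and only those at leaves depend on the hypothesis. For one leaf, the total variation distance is the sum in Lemma 3 with $\theta=400\alpha N/C$. If the claimed bound on $N$ fails, then $\theta\le\beta^2/(16\log k)$. This is at most $\beta/8$, because $k\Delta^2\ge400$ implies $\log k\ge4\beta$. The overall distance is then at most $ke^{-\beta^2/(8\theta)}\le1/k$, a contradiction. ∎

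**Lower bound in Theorem 2.** Take $\beta=1$, $k=n-2$ and $\alpha=5\epsilon/(\gamma\Delta k)$. Put the remaining mass of $\mu_0$ on $z$. For small $\epsilon_0$, Lemma 4 applies and gives $N\ge cCn/(\epsilon\log n)$. These instances are Markov decision processes with one action. ∎

**First term in Theorem 1.** Suppose $n\delta\ge1/\epsilon$. Take $\alpha=1/n$, $k=\lfloor n\delta/200\rfloor$ and $\beta=\frac18\log(1/\epsilon)$, so that $\Delta=\epsilon^{1/4}/3$. For small $\epsilon_0$ we have $\beta\ge1$, $k\ge n\delta/400$, and
$$k\Delta^2\ge\frac{\epsilon^{-1/2}}{3600}\ge400,\qquad \mu(v)\le\frac{k+1}{n}\le\delta,\qquad \epsilon\delta<\frac{\gamma\alpha k\Delta}{4}.$$
Lemma 4 gives $N\ge cCn\log^2(1/\epsilon)/\log(n\delta/\epsilon)$.

If instead $n\delta<1/\epsilon$, the first term is at most $Cn\log(1/\epsilon)\le C/(\epsilon^2\delta)$. It remains to prove the lower bound for the second term.

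### D.3 The Second Term in Theorem 1

Let $D=\lfloor n/5\rfloor\ge n/10$ and $k=\lceil\delta D\rceil$, so $k\le D$ and $k\le1.2\,\delta n$. The graph has self-linked pages $v,z$, a set of $D$ source pages, and $k$ pairs $(y_j,y'_j)$. Each $y_j$ links only to $v$. Each $y'_j$ and each remaining page links only to $z$.

Every source has $D$ links. One goes to a member of each pair, and the other $D-k$ go to fixed remaining pages. The $Dk$ choices within pairs are independent. Under hypothesis $\pm$, each selects $y_j$ with probability $\frac12\pm\Delta$, where $\Delta=100\epsilon/\gamma^2\le1/4$. If $X$ choices select a page $y_j$, then
$$\mu(v)=\frac{1+\gamma k+\gamma^2X/D}{n}\le\frac{3k}{n}\le4\delta.$$

Sources have rank $\eta/n$, and all other pages except $v,z$ have rank at most $2\eta/n$. Set $p=1/(Cn)$ on sources and $p=1/(2n)$ on these other pages. Split the remaining mass equally between $v$ and $z$, which gives each at least $1/4$. Assumption 1 holds because $C\ge4$.

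Since $\epsilon^2\delta n^2\ge1$, we have $Dk\Delta^2\ge100$. By Chebyshev's inequality, $X$ is within $Dk\Delta/2$ of its mean with probability at least $0.99$. On this event, the distance of $\mu(v)$ from its value at $X=Dk/2$ is at least $\gamma^2k\Delta/(2n)\ge5\epsilon\delta$, on the side given by the hypothesis. The allowed error is at most $4\epsilon\delta$. A successful estimator therefore gives a test that is correct with probability at least $2/3-0.01$. By Pinsker's inequality, the KL divergence between the two data laws is at least $0.1$.

To bound this divergence, let every sample at a source pick one of its $D$ link slots uniformly, and reveal both the slot and its link. Samples from $W$ or $P$ can be simulated from this information. The selected slots are independent of the choices within pairs. The expected number of revealed choices is at most $Nk/(Cn)\le2N\delta/C$, and each has KL divergence at most $16\Delta^2$. Thus $32N\delta\Delta^2/C\ge0.1$, which gives $N\ge cC/(\epsilon^2\delta)$. This completes the proof of Theorem 1. ∎

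## E Proof of Proposition 4

Let every page link only to $v$. Put $p(x)=\eta/(Cn)$ for $x\ne v$, and give the remaining mass to $v$. Then $\mu(v)\ge1-\eta$ and $p(v)\ge3/4$, and Assumption 1 holds.

Let the sample size be $N$, and let $E$ be the set of pages other than $v$ that never occur as a source. Each such page belongs to $E$ with probability $(1-\eta/(Cn))^N\ge n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one, $|E|\ge\sqrt n/2$ and at least $N/2$ samples have source $v$.

Given the sources, each sample from $v$ lands in $E$ independently with probability at least $\eta/(2\sqrt n)$. Since $N\ge n^{2/3}$, the data contain a pair $(v,y)$ with $y\in E$ with probability tending to one.

On this event, (2) has no quadratic term in $f(y)$, and the coefficient of $f(y)$ is at least $\tau(v)/N$. If $\tau(v)>0$, the supremum over $f$ is infinite. The choice $\tau=0$ has the finite value $\lambda_{\rm pen}/2$. Hence every minimizer has $\hat\tau(v)=0$. ∎
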